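# Optimal Rényi Rates and Error Exponents for Hypothesis Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent verifies a hypothesis by choosing experiments that raise its posterior log-odds. Kartik, Nayyar and Mitra showed that the best growth rate of the mean of this confidence level is the value of a Kullback–Leibler game. In this paper, the best rate is found for every exponential moment of the confidence level. It is a single-letter min-max of multivariate Rényi divergences, and a deterministic strategy attains it without knowing the horizon. The rates that one strategy can attain under all hypotheses together are also characterized. Two refinements of the active Chernoff–Stein lemma follow. For every model, the second-order term is determined when the miss probability vanishes subexponentially. For nondegenerate models, the exact trade-off between the two error exponents is determined on an interval. Finally, a counterexample shows that the Kullback–Leibler best-response heuristic, which had been conjectured to be optimal, is not.

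## I. Introduction

In active hypothesis testing, an agent chooses each experiment in the light of earlier outcomes. In the verification problem, one hypothesis is singled out, and evidence for it must accumulate against all alternatives at once. Kartik, Nayyar and Mitra [1] measure this evidence by the posterior log-odds, which they call the confidence level. Let $p_h^u$ be the law of the outcome of experiment $u$ under hypothesis $h$. Their main theorem states that the expected confidence in a true hypothesis $1$ can grow at the rate
$$R^*=\min_{\beta}\max_u\sum_{j\ne1}\beta_jD(p_1^u\|p_j^u)$$
and no faster. Here $\beta$ ranges over distributions on the alternatives.

The mean does not tell us how often the evidence falls short. That is governed by the exponential moments of the confidence level. The argument of [1] does not extend to them, because the open-loop strategy on which it rests is no longer optimal. The results of this paper are as follows.

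1. For every real $s$, the optimal growth rate of $-\frac1s\log\mathbb E\,e^{-s\cdot\text{confidence}}$ is
$$R_s=\min_\beta\max_u\Big\{-\frac1s\log\sum_yp_1^u(y)^{1-s}\prod_{j\ne1}p_j^u(y)^{s\beta_j}\Big\}.$$
The theorem of [1] is the case $s=0$. The finite-horizon error terms are explicit and do not depend on $s$ (Theorems IV.1 and IV.2).
2. For positive orders, we find all vectors of rates that one strategy can attain under the different hypotheses. For small orders, all verification rates are attained together (Theorems IV.3 and IV.4).
3. We find the exact second-order term of the optimal false-verification probability throughout the moderate deviations regime, for every model (Theorem V.1). For nondegenerate models, we find its exact exponent when the miss probability is $e^{-NE}$ and $E$ is small (Theorem V.2). The same is done for testing with an inconclusive decision (Corollary V.1).
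4. We show that open-loop strategies lose rate (Corollary IV.1), and we disprove the conjecture of [1] that its adaptive heuristic attains $R^*$ (Section VI).

Section II states the problem and Section III casts it as a Markov decision process. Section IV solves it. Section V treats error probabilities, Section VI contains two examples, and Section VII concludes.

### A. Prior Work

The rate $R^*$ goes back to Chernoff [4]; see also [5], [6]. Lower-order corrections to the expected stopping time are studied in [7], [8], [9]. Those results concern a mean, whereas ours concern exponential moments and tails at a fixed horizon.

The closest works are two sequels to [1]. In [2], the false-verification exponent is shown to be $R^*$ when the miss probability $\epsilon_N$ vanishes subexponentially. Theorem V.1 supplies the next term under the same condition. In [3], bounds that agree to within $O(\log(1/\epsilon_N))$ are obtained for homogeneous anomaly detection. For that model they are finer than Theorem V.1, but they leave a gap of order $N$ when $\epsilon_N=e^{-NE}$.

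For two hypotheses, Hayashi [10] found the full trade-off of exponents and showed that adaptivity does not improve it. For more hypotheses, [5] shows that adaptivity can improve the exponent of the maximal error probability, and gives upper and lower bounds on that exponent. Stein exponents for composite channel hypotheses are studied in [11].

Several of our tools are borrowed.

- The exponential criterion is that of risk-sensitive control [12]. The quantity inside $R_s$ is a multivariate Rényi divergence [13], up to normalization.
- Playing a best response to exponential weights is due to Freund and Schapire [14], and is a form of Blackwell approachability [15], [16]. It was applied to Kullback–Leibler games in [17]. Our regret calculation is the standard one [18].
- A tempered posterior appears in the deterministic strategy of [2], which averages pairwise moment generating functions. We instead apply exponential weights along each sample path, inside the exponential moment. This produces the geometric mean in $R_s$.
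- The converses use the classical change of measure [19], [20]. The additional step is to switch the tilting off at a suitable time, so that an adaptive agent cannot profit from it.

### B. Notation

The simplex on a finite set $\mathcal U$ is $\Delta\mathcal U$, and $e_j$ is a unit vector. We write $x^-=\max(-x,0)$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Constants in $O(\cdot)$ never depend on the horizon or on the strategy. The certainty equivalent of a bounded random variable $X$ is
$$\mathrm{CE}_s[X]=-\tfrac1s\log\mathbb E\,e^{-sX}\quad(s\ne0),\qquad\mathrm{CE}_0[X]=\mathbb EX.$$

## II. Problem Formulation

The model is that of [1]. The hypothesis $H$ lies in $\mathcal H=\{1,\dots,M\}$, $M\ge2$, and its prior $\rho(1)$ has full support. At time $n$ the agent selects $U_n$ from a finite set $\mathcal U$ and observes $Y_n$ in a finite set $\mathcal Y$. Given the past, $U_n=u$ and $H=h$, the law of $Y_n$ is $p_h^u$.

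A strategy $g$ selects $U_n$, possibly at random, from the history $I_n=(U_{1:n-1},Y_{1:n-1})$. It is *open-loop* if it ignores the observations. The posterior given $I_n$ is $\rho(n)$. We write $\mathbb P_h^g$ for the law given $H=h$, and $\mathbb Q_h^g$ for the law given $H\ne h$.

**Assumption 1.** For each $u$, the laws $p_h^u$ have a common support. On it, $|\log(p_i^u(y)/p_j^u(y))|\le B$ for all $i,j$, where $B>0$.

This is the assumption of [1]. Sums over $y$ run over the common support.

**Definition II.1.** Let $\mathcal C_h(\rho)=\log\frac{\rho_h}{1-\rho_h}$. The *confidence gain* is $G_N^h=\mathcal C_h(\rho(N+1))-\mathcal C_h(\rho(1))$. The *rate of order $s$* and its optimal value are
$$J_s(g,h)=\liminf_{N\to\infty}\frac1N\mathrm{CE}_s[G_N^h],\qquad J_s^*(h)=\sup_gJ_s(g,h),$$
where the certainty equivalent is taken under $\mathbb P_h^g$.

By Bayes' rule, $G_N^h$ is the log-likelihood ratio of $I_{N+1}$ between $\mathbb P_h^g$ and $\mathbb Q_h^g$. Hence $\mathrm{CE}_s[G_N^h]$ is the Rényi divergence of order $1-s$ between these two laws of the history. The criterion of [1] is $J_0$.

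For every real $s$, the functional $\mathrm{CE}_s$ is monotone, commutes with adding constants, and has the tower property. Therefore, if each $\xi_n$ is a function of $I_{n+1}$, then
$$\mathrm{CE}_s[\xi_n\mid I_n,U_n]\le\nu\ \text{ for all }n\quad\Longrightarrow\quad\mathrm{CE}_s\Big[\sum_{n=1}^N\xi_n\Big]\le N\nu.\tag{1}$$
The same holds with both inequalities reversed.

### A. Hypothesis Testing vs Hypothesis Verification

Verification asks for $J_s^*(h)$ for one given $h$. Testing asks which rates can be attained for all $h$ by a single strategy. We solve the verification problem first, and return to testing in Section IV-B.

## III. Markov Decision Process Formulation

Take $h=1$ and drop it from the notation. When another hypothesis is meant, we write $R_s(h)$, $V(h)$ and so on. Let $\tilde{\mathcal H}=\mathcal H\setminus\{1\}$ and $\tilde\rho_j=\rho_j/(1-\rho_1)$. Define vectors indexed by $j\in\tilde{\mathcal H}$:
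$$\lambda_j(u,y)=\log\frac{p_1^u(y)}{p_j^u(y)},\qquad d_{uj}=D(p_1^u\|p_j^u),\qquad Z_N=\sum_{n=1}^N\lambda(U_n,Y_n).$$
With $\kappa=\max_j\log(1/\tilde\rho_j(1))$, Bayes' rule gives
$$G_N=-\log\sum_j\tilde\rho_j(1)e^{-Z_{N,j}},\qquad\min_jZ_{N,j}\le G_N\le\min_jZ_{N,j}+\kappa.\tag{2}$$

For $Y\sim p_1^u$, put
$$r_s(\beta,u)=\mathrm{CE}_s[\beta\cdot\lambda(u,Y)],\qquad R_s=\min_{\beta\in\Delta\tilde{\mathcal H}}\max_ur_s(\beta,u).\tag{3}$$
This is the formula of the introduction, and $R_0=R^*$. Let $\beta_s$ denote a minimizer in (3).

The posterior is a controlled Markov chain. If $\rho'$ is the update of $\rho$ after experiment $u$, the fixed point equation of order $s$ is
$$J'+W(\rho)=\max_u\mathrm{CE}_s[\mathcal C_1(\rho')-\mathcal C_1(\rho)+W(\rho')].$$
It holds with $J'=R_s$ and $W(\rho)=-\sum_j\beta_{s,j}\log\tilde\rho_j$, because the increment of $\mathcal C_1+W$ is $\beta_s\cdot\lambda$. Since $W$ is unbounded, the equation alone does not show that $R_s$ is attainable.

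We will need some properties of $r_s$. Let $q^u_{s,\beta}(y)\propto p_1^u(y)e^{-s\beta\cdot\lambda(u,y)}$ be the tilted law, and let $d_u(s,\beta)$ be the mean of $\lambda(u,\cdot)$ under it. Then $r_s(\beta,u)=\int_0^1\beta\cdot d_u(ts,\beta)\,dt$ is smooth in $(s,\beta)$, including at $s=0$. Direct calculation gives
$$\nabla_\beta r_s=d_u(s,\beta),\qquad-B^2\le\partial_s^2(sr_s)\le0,\qquad D(q^u_{s,\beta}\|p_1^u)=s\big(r_s-\beta\cdot d_u(s,\beta)\big).\tag{4}$$
Let $V_u(\beta)$ be the variance of $\beta\cdot\lambda(u,Y)$ under $p_1^u$. As $s\to0$, uniformly in $\beta\in\Delta\tilde{\mathcal H}$,
$$\begin{aligned}r_s(\beta,u)&=\beta\cdot d_u-\tfrac s2V_u(\beta)+O(s^2),&d_u(s,\beta)&=d_u+O(s),\\\beta\cdot d_u(s,\beta)&=\beta\cdot d_u-sV_u(\beta)+O(s^2),&D(q^u_{s,\beta}\|p_1^u)&=\tfrac{s^2}2V_u(\beta)+O(s^3).\end{aligned}\tag{5}$$

Let $\mathcal A^*\subset\Delta\mathcal U$ and $\mathcal B^*\subset\Delta\tilde{\mathcal H}$ be the sets of optimal mixed strategies in the matrix game $(d_{uj})$. Define the *verification dispersion*
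$$V=\max_{\beta\in\mathcal B^*}\min_{\alpha\in\mathcal A^*}\sum_u\alpha_uV_u(\beta).\tag{6}$$
The model is *regular* if $\mathcal A^*=\{\alpha^*\}$ and $\mathcal B^*=\{\beta^*\}$. Matrices with this property form an open dense set [21]. As in [1], the elements of $\mathcal S=\operatorname{supp}\alpha^*$ and $\mathcal T=\operatorname{supp}\beta^*$ are then called critical. Regularity is assumed only where stated.

## IV. Dynamic Programming Solution

We begin with a lemma for general vector payoffs, which serves for both verification and testing. Let $\mathcal K$ be a set of at most $K$ elements, $K\ge2$, and let $\pi\in\Delta\mathcal K$ have full support. Let $f(u,y)\in\mathbb R^{\mathcal K}$ satisfy $|f_k-f_l|\le b$ for all $k,l$, where $b>0$. Define
$$X_n=\sum_{i=1}^nf(U_i,Y_i),\qquad\Gamma_N=-\log\sum_k\pi_ke^{-X_{N,k}},$$
$$\chi(w,u)=\mathrm{CE}_s[w\cdot f(u,Y)]\quad(Y\sim p_1^u),\qquad\nu=\min_{w\in\Delta\mathcal K}\max_u\chi(w,u).$$

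**Lemma IV.1.** *The following hold under $\mathbb P_1^g$, for all real $s$ and all $N\ge1$.*

*(a) Every strategy satisfies $\mathrm{CE}_s[\Gamma_N]\le N\nu+\max_k\log(1/\pi_k)$.*

*(b) Let $\eta_n=(2/b)\sqrt{(\log K)/n}$, and define $w_n\in\Delta\mathcal K$ by $w_{n,k}\propto(\pi_ke^{-X_{n-1,k}})^{\eta_n}$. If $U_n$ maximizes $\chi(w_n,\cdot)$ at each time $n$, then*
$$\mathrm{CE}_s[\Gamma_N]\ge N\nu-b\sqrt{N\log K}-\log K.$$

*Proof.* (a) Let $w$ attain $\nu$. Then $\Gamma_N\le w\cdot X_N+\max_k\log(1/\pi_k)$. Apply (1) to $\xi_n=w\cdot f(U_n,Y_n)$.

(b) Put $L_{n,k}=X_{n,k}-\log\pi_k$ and
$$\Phi_\eta(x)=-\frac1\eta\log\Big(\frac1{|\mathcal K|}\sum_ke^{-\eta x_k}\Big).$$
By Jensen's inequality, $\Phi_\eta(x)$ is nonincreasing in $\eta>0$. It lies between $\min_kx_k$ and $\min_kx_k+(\log K)/\eta$. Let $\xi_n=w_n\cdot f(U_n,Y_n)$. Hoeffding's lemma gives
$$\Phi_{\eta_n}(L_n)-\Phi_{\eta_n}(L_{n-1})=-\frac1{\eta_n}\log\sum_kw_{n,k}e^{-\eta_nf_k(U_n,Y_n)}\ge\xi_n-\frac{\eta_nb^2}8.$$
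Sum over $n$, using $\Phi_{\eta_n}(L_n)\le\Phi_{\eta_{n+1}}(L_n)$ and $\Phi_{\eta_1}(L_0)\ge0$. On every sample path,
$$\sum_{n=1}^N\xi_n\le\min_kL_{N,k}+\frac{\log K}{\eta_N}+\frac{b^2}8\sum_{n=1}^N\eta_n\le\Gamma_N+\log K+b\sqrt{N\log K}.\tag{7}$$
The vector $w_n$ is a function of $I_n$, so $\mathrm{CE}_s[\xi_n\mid I_n,U_n]=\max_u\chi(w_n,u)\ge\nu$. Apply $\mathrm{CE}_s$ to (7) and use the reversed form of (1). ∎

**Theorem IV.1.** *For every real $s$, every $N$ and every strategy, $\mathrm{CE}_s[G_N]\le NR_s+\kappa$.*

*Proof.* Use Lemma IV.1(a) with $f=\lambda$ and $\pi=\tilde\rho(1)$. By (2), $\Gamma_N=G_N$. ∎

**Theorem IV.2.** *For every real $s$, the optimal rate is $J_s^*=R_s$. The deterministic strategy*
$$U_n\in\arg\max_ur_s(\beta(n),u),\qquad\beta_j(n)=\frac{\rho_j(n)^{\eta_n}}{\sum_{k\ne1}\rho_k(n)^{\eta_n}},\qquad\eta_n=\frac2B\sqrt{\frac{\log M}n},\tag{8}$$
*satisfies, for all $N\ge1$,*
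$$\mathrm{CE}_s[G_N]\ge NR_s-\Delta_N,\qquad\Delta_N:=B\sqrt{N\log M}+\log M.$$

*Proof.* Use Lemma IV.1(b) with the same $f$ and $\pi$, and with $K=M$. We may take $b=B$, since $\lambda_j-\lambda_k=\log(p_k^u/p_j^u)$. Also $\pi_je^{-Z_{n-1,j}}\propto\rho_j(n)$, so $w_n=\beta(n)$. Theorem IV.1 gives the matching upper bound. ∎

### A. Regular Models and the Gain from Adaptivity

The next lemma describes the solution of (3) for small $s$. Write $d_u^s=d_u(s,\beta_s)$.

**Lemma IV.2.** *Let the model be regular.*

*(a) For some $s_1>0$, the minimizer $\beta_s$ is unique and continuous on $[0,s_1]$, with support $\mathcal T$. On this interval there are continuous $\alpha_s\in\Delta\mathcal U$ and $\mu_s\in\mathbb R$, with $\operatorname{supp}\alpha_s=\mathcal S$, $\alpha_0=\alpha^*$ and $\mu_0=R^*$, such that*
$$r_s(\beta_s,u)=R_s\quad(u\in\mathcal S),\qquad\sum_u\alpha_{s,u}d^s_{uj}=\mu_s\quad(j\in\mathcal T).\tag{9}$$

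*(b) There is $c>0$ with the following property. If $\delta\in\mathbb R^{\mathcal U}$ has zero sum and is nonnegative outside $\mathcal S$, then $\min_{j\in\mathcal T}\sum_u\delta_ud_{uj}\le-c\|\delta\|_1$.*

*Proof.* We use strict complementarity [21]: every matrix game has an optimal pair in which each pure best response to the opponent receives positive probability. By uniqueness,
$$\beta^*\cdot d_u<R^*\quad(u\notin\mathcal S),\qquad\sum_u\alpha^*_ud_{uj}>R^*\quad(j\notin\mathcal T).\tag{10}$$

(a) Consider the linear maps
$$A_1(\delta,a)=\Big(\big(\textstyle\sum_{j\in\mathcal T}\delta_jd_{uj}-a\big)_{u\in\mathcal S},\ \sum_j\delta_j\Big),\qquad A_2(\delta,a)=\Big(\big(\textstyle\sum_{u\in\mathcal S}\delta_ud_{uj}-a\big)_{j\in\mathcal T},\ \sum_u\delta_u\Big)$$
on $\mathbb R^{\mathcal T}\times\mathbb R$ and $\mathbb R^{\mathcal S}\times\mathbb R$, respectively. Suppose $A_1(\delta,a)=0$. Averaging with $\alpha^*$ gives $a=0$. By (10), $\beta^*+\varepsilon\delta$ is then optimal for small $\varepsilon$, so $\delta=0$. Thus $A_1$ is injective, and by symmetry so is $A_2$. Hence $|\mathcal S|=|\mathcal T|$, and both maps are invertible.

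Let $\beta_s$ be any minimizer, and call $u$ active if $r_s(\beta_s,u)=R_s$. Minimality and (4) give $\max_{u\text{ active}}(\beta-\beta_s)\cdot d_u^s\ge0$ for all $\beta\in\Delta\tilde{\mathcal H}$. By the minimax theorem, there is a distribution $\alpha_s$ on the active experiments such that $\beta_s$ is supported on the smallest coordinates of $\sum_u\alpha_{s,u}d_u^s$. Let $\mu_s$ be their common value.

At $s=0$ these are the saddle point conditions of the matrix game. They pass to limits, so $(\alpha_s,\beta_s)\to(\alpha^*,\beta^*)$ as $s\to0$, for any choice of $(\alpha_s,\beta_s)$. For small $s$, the supports therefore contain $\mathcal S$ and $\mathcal T$. By (10) they contain nothing else. This proves (9).

The first system in (9), together with $\sum_j\beta_j=1$, has Jacobian $A_1$ in $(\beta,R)$ at $s=0$. The implicit function theorem gives uniqueness and continuity of $\beta_s$. The second system, together with $\sum_u\alpha_u=1$, is linear in $(\alpha,\mu)$. Its matrix is continuous in $s$ and equals $A_2$ at $s=0$. Hence $(\alpha_s,\mu_s)$ is continuous too.

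(b) Suppose a nonzero such $\delta$ had $\min_{j\in\mathcal T}\sum_u\delta_ud_{uj}\ge0$. By (10), $\alpha^*+\varepsilon\delta$ would be a second optimal strategy for small $\varepsilon>0$. So the minimum is negative, and compactness and homogeneity give $c$. ∎

**Corollary IV.1.** *For $s>0$, every open-loop strategy has*
$$J_s(g)\le R_s^{\rm ol}:=\max_{\alpha\in\Delta\mathcal U}\min_j\sum_u\alpha_ur_s(e_j,u).$$
*In every regular model with at least two critical hypotheses, $R_s^{\rm ol}<R_s$ for all small $s>0$.*

*Proof.* Let $\hat\alpha$ be the empirical distribution of $U_{1:N}$. For an open-loop strategy, (2) gives
$$\mathbb E[e^{-sG_N}\mid U_{1:N}]\ge e^{-s\kappa}\max_j\exp\Big(-sN\sum_u\hat\alpha_ur_s(e_j,u)\Big)\ge e^{-s\kappa-sNR_s^{\rm ol}}.$$
This proves the first claim.

By Hölder's inequality, $r_s(\beta_s,u)\ge\sum_j\beta_{s,j}r_s(e_j,u)$. For small $s>0$ this is strict unless the laws $p_j^u$, $j\in\mathcal T$, coincide. It is strict for some $u\in\mathcal S$, since otherwise $A_1(e_j-e_k,0)=0$ for distinct $j,k\in\mathcal T$. A maximizer $\alpha$ for $R_s^{\rm ol}$ tends to $\alpha^*$ as $s\to0$, so it gives positive weight to this $u$. Hence
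$$R_s\ge\sum_u\alpha_ur_s(\beta_s,u)>\sum_j\beta_{s,j}\sum_u\alpha_ur_s(e_j,u)\ge R_s^{\rm ol}.\qquad∎$$

### B. All Hypotheses at Once

Fix an order $s_h>0$ for each hypothesis, and let $\mathcal K=\{(h,j):h\ne j\}$. For $\theta\in\mathbb R^{\mathcal H}$ with unit sum, and for $w\in\Delta\mathcal K$, define
$$\Psi(\theta)=\max_u\Big\{-\log\sum_y\prod_ip_i^u(y)^{\theta_i}\Big\},\qquad\theta(w)=\sum_{(h,j)}w_{hj}\big((1-s_h)e_h+s_he_j\big).$$

**Theorem IV.3.** *Let $x\in\mathbb R^{\mathcal H}$. A strategy with $J_{s_h}(g,h)\ge x_h$ for all $h$ exists if and only if*
$$\Psi(\theta(w))\ge\sum_{(h,j)}w_{hj}s_hx_h\qquad\text{for all }w\in\Delta\mathcal K.\tag{11}$$
*In that case, one deterministic strategy has $\mathrm{CE}_{s_h}[G_N^h]\ge Nx_h-O(\sqrt N)$ under every hypothesis $h$.*

*Proof.* Apply Lemma IV.1 with order $1$, uniform $\pi$, and
$$f_{hj}(u,y)=\log\frac{p_1^u(y)}{p_h^u(y)^{1-s_h}p_j^u(y)^{s_h}}-s_hx_h.$$
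Then $\nu$ is the minimum over $w$ of the left side of (11) minus its right side. A change of measure gives
$$\mathbb E_1^g\,e^{-\Gamma_N}=\frac1{|\mathcal K|}\sum_he^{Ns_hx_h}\,\mathbb E_h^g\sum_{j\ne h}\prod_{n=1}^N\bigg(\frac{p_j^{U_n}(Y_n)}{p_h^{U_n}(Y_n)}\bigg)^{s_h}.$$
By (2) for hypothesis $h$, the inner sum is within constant factors of $e^{-s_hG_N^h}$. Therefore
$$\mathrm{CE}_1[\Gamma_N]=\min_hs_h\big(\mathrm{CE}_{s_h}[G_N^h]-Nx_h\big)+O(1),$$
where the $h$th term is computed under $\mathbb P_h^g$. If $\nu<0$, part (a) of the lemma rules out the rates $x$. If $\nu\ge0$, part (b) provides the strategy. ∎

**Theorem IV.4.** *Suppose $R^*(h)>0$ for all $h$. There is $s_0>0$ such that, whenever all $s_h\in(0,s_0]$, condition (11) holds with $x_h=R_{s_h}(h)$. Thus one strategy attains every verification rate.*

*Proof.* Let $c_1=\min_hR^*(h)$ and $t_0=\min\{1/4,\ c_1/(4B^2)\}$. Let $c_2$ be the minimum of $\Psi$ over $\{\theta\in\Delta\mathcal H:\max_i\theta_i\le1-t_0\}$. Each such $\theta$ gives positive weight to two hypotheses, and some experiment separates them. So $c_2>0$, by the strict arithmetic-geometric mean inequality and compactness. Put
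$$s_0=\min\{t_0,\ c_1/(4B),\ c_2/B\}.$$
By (4), $|r_s-r_0|\le B^2s/2$ for $s\ge0$. Hence $0<c_1-B^2t_0/2\le x_h\le B$.

Fix $w$ and let $\theta=\theta(w)\in\Delta\mathcal H$. If $\max_i\theta_i\le1-t_0$, then $\Psi(\theta)\ge c_2\ge s_0B$, and (11) holds.

Otherwise $t:=1-\theta_h<t_0$ for some $h$. Let $\omega=\sum_jw_{hj}$. Since $\theta_h\le(1-s_h)\omega+s_0(1-\omega)$, we have
$$t\ge s_h+(1-\omega)/2.$$
Write $\theta=(1-t)e_h+t\beta$, where $\beta$ is a distribution on $\mathcal H\setminus\{h\}$. With $r$ defined relative to $h$, choose $u$ such that $r_{s_h}(\beta,u)\ge x_h$, and let $k(\tau)=\tau r_\tau(\beta,u)$.

Concavity gives $k'(0)\ge k(s_h)/s_h\ge x_h$. By (4), $k'\ge c_1-\frac32B^2t_0\ge c_1/2$ on $[0,t_0]$. Therefore
$$\Psi(\theta)\ge k(t)\ge s_hx_h+\frac{c_1}4(1-\omega)\ge\omega s_hx_h+(1-\omega)s_0B.$$
The last expression is at least the right side of (11). ∎

## V. Neyman–Pearson Formulation

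Suppose that after $N$ experiments the agent must accept or reject hypothesis 1. Following [2], let $\phi_N(\epsilon)$ be the infimum of $\mathbb Q^g[\text{accept}]$ over all strategies and decision rules with $\mathbb P^g[\text{reject}]\le\epsilon$.

**Lemma V.1.** *Let $\ell>0$.*

*(a) Suppose $0<s\le1$ and $\mathrm{CE}_s[G_N]\ge a$. The rule that accepts when $G_N\ge a-\ell/s$ has $\mathbb P^g[\text{reject}]\le e^{-\ell}$ and $-\log\mathbb Q^g[\text{accept}]\ge a-\frac{1-s}s\ell$. In particular,*
$$-\log\phi_N(e^{-\ell})\ge NR_s-\frac{1-s}s\,\ell-\Delta_N.\tag{12}$$

*(b) Let $\gamma\in\mathbb R$. Suppose that for every $g$ there is a law $\tilde{\mathbb P}$ of $I_{N+1}$ with*
$$\frac{D(\tilde{\mathbb P}\|\mathbb P^g)+\log2}{\tilde{\mathbb P}[G_N\le\gamma]}\le\ell-\log2.$$
*Then $-\log\phi_N(e^{-\ell})\le\gamma+\ell$.*

*Proof.* (a) Let $\gamma=a-\ell/s$. Markov's inequality gives $\mathbb P^g[G_N<\gamma]\le e^{s\gamma-sa}=e^{-\ell}$. Also
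$$\mathbb Q^g[G_N\ge\gamma]=\mathbb E^g[e^{-G_N};G_N\ge\gamma]\le e^{-(1-s)\gamma-sa}.$$
Theorem IV.2 then gives (12).

(b) Let $A=\{G_N\le\gamma\}$. Data processing gives $D(\tilde{\mathbb P}\|\mathbb P^g)\ge\tilde{\mathbb P}[A]\log(1/\mathbb P^g[A])-\log2$. So $\mathbb P^g[A]\ge2e^{-\ell}$. Every admissible rule therefore has $\mathbb Q^g[\text{accept}]\ge e^{-\gamma}\,\mathbb P^g[A,\text{accept}]\ge e^{-\gamma-\ell}$. ∎

In both converses below, $\tilde{\mathbb P}$ keeps the strategy $g$ and changes only the conditional laws of the observations. By the chain rule, $D(\tilde{\mathbb P}\|\mathbb P^g)$ is then the expected sum of the one-step divergences. Let $\bar Z_N$ be the sum of the $\tilde{\mathbb P}$-conditional means of $\lambda(U_n,Y_n)$ given $(I_n,U_n)$. Each coordinate of $Z_N-\bar Z_N$ is a martingale with variance at most $NB^2$. By (2) and Chebyshev's inequality, for every $\zeta>0$,
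$$\tilde{\mathbb P}\Big[G_N\le\min_j\bar Z_{N,j}+\zeta+\kappa\Big]\ge1-\frac{MNB^2}{\zeta^2}.\tag{13}$$
As before, $\hat\alpha$ denotes the empirical distribution of $U_{1:N}$.

**Theorem V.1.** *Let $\ell=\ell_N\to\infty$ with $\ell/N\to0$. For every model,*
$$-\log\phi_N(e^{-\ell})=NR^*-\sqrt{2VN\ell}+o(\sqrt{N\ell}),$$
*where $V$ is given by (6).*

*Proof. Achievability.* The function $v(\beta)=\min_{\alpha\in\mathcal A^*}\sum_u\alpha_uV_u(\beta)$ is continuous. Let $\alpha$ attain $v(\beta_s)$. By (5),
$$R_s\ge\sum_u\alpha_ur_s(\beta_s,u)\ge R^*-\tfrac s2v(\beta_s)-O(s^2).$$
As $s\downarrow0$, every limit point of $\beta_s$ lies in $\mathcal B^*$. Hence $R_s\ge R^*-sV/2-o(s)$. Take $s=a\sqrt{\ell/N}$ in (12), with $a>0$ fixed. This gives
$$-\log\phi_N(e^{-\ell})\ge NR^*-\big(aV/2+1/a+o(1)\big)\sqrt{N\ell}.$$
The infimum of $aV/2+1/a$ over $a>0$ is $\sqrt{2V}$.

*Converse.* Let $\beta\in\mathcal B^*$ attain (6), so that $\beta\cdot d_u\le R^*$ for all $u$. Take $\zeta=\sqrt N\,\ell^{1/4}$. Then $\zeta=o(\sqrt{N\ell})$, and the right side of (13) tends to one. Note also that $\ell=o(\sqrt{N\ell})$.

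If $V=0$, take $\tilde{\mathbb P}=\mathbb P^g$. Then $\min_j\bar Z_{N,j}\le\beta\cdot\bar Z_N\le NR^*$, and Lemma V.1(b) finishes the proof.

Suppose $V>0$, and fix $0<V'<V$. The compact set $\{\alpha\in\Delta\mathcal U:\sum_u\alpha_uV_u(\beta)\le V'\}$ does not meet $\mathcal A^*$. So there is $c'>0$ such that $\min_j\sum_u\alpha_ud_{uj}\le R^*-c'$ on this set.

Put $s=\sqrt{2\ell/(NV)}$. Under $\tilde{\mathbb P}$, draw $Y_n$ from $q^{U_n}_{s,\beta}$ if $\sum_{i<n}V_{U_i}(\beta)<NV'$, and from $p_1^{U_n}$ otherwise. Let $\Sigma$ be the sum of $V_{U_n}(\beta)$ over the tilted steps. Since $\Sigma\le NV'+B^2$, (5) gives
$$D(\tilde{\mathbb P}\|\mathbb P^g)\le\tfrac{s^2}2(NV'+B^2)+O(Ns^3)=\big(V'/V+o(1)\big)\ell.$$

On paths with $\Sigma\ge NV'$, (5) gives
$$\min_j\bar Z_{N,j}\le\beta\cdot\bar Z_N\le NR^*-sNV'+O(Ns^2).$$
On paths with $\Sigma<NV'$, every step was tilted, so $\hat\alpha$ lies in the compact set above. Then $\min_j\bar Z_{N,j}\le N(R^*-c')+O(Ns)$, which is smaller still for large $N$.

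By (13), Lemma V.1(b) applies for large $N$ with
$$\gamma=NR^*-(V'/V)\sqrt{2VN\ell}+o(\sqrt{N\ell}).$$
Let $V'\uparrow V$. ∎

When the miss probability decays exponentially, the bound (12) gives the exact exponent on an interval.

**Theorem V.2.** *Let the model be regular with $V>0$. There is $E_0>0$ such that, for all $0<E<E_0$,*
$$\lim_{N\to\infty}-\frac1N\log\phi_N(e^{-NE})=\Lambda(E):=\max_{0<s\le1}\Big\{R_s-\frac{1-s}sE\Big\}.$$

*Proof.* By (12), the lower limit is at least $R_s-\frac{1-s}sE$ for every $s\in(0,1]$. We exhibit one value of $s$ for which this expression also bounds the upper limit.

Use the notation of Lemma IV.2, and write $q_s^u=q^u_{s,\beta_s}$. By (4), (5) and (9),
$$\mathcal I(s):=\sum_u\alpha_{s,u}D(q_s^u\|p_1^u)=s(R_s-\mu_s)=\tfrac{s^2}2\big(V+o(1)\big).$$
The function $\mathcal I$ is continuous. Decrease $s_1$ so that $s_1\le1$, $\mathcal I>0$ on $(0,s_1]$, and
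$$\|d_u-d_u^s\|_\infty\le c\qquad\text{for all }u\text{ and all }s\in[0,s_1],\tag{14}$$
with $c$ as in Lemma IV.2(b). Put $E_0=\mathcal I(s_1)$. Given $0<E<E_0$, let $\sigma$ be the smallest positive solution of $\mathcal I(\sigma)=E$. Fix $0<s<\sigma$, so that $\mathcal I(s)<E$.

Define $\tilde{\mathbb P}$ by giving each experiment a quota. The $k$th use of $u$ yields an observation with law $q_s^u$ if $k\le N\alpha_{s,u}$, and with law $p_1^u$ otherwise. For every strategy,
$$D(\tilde{\mathbb P}\|\mathbb P^g)\le N\mathcal I(s).$$

Let $\delta=\hat\alpha-\alpha_s$. Up to rounding, experiment $u$ has $N(\alpha_{s,u}-\delta_u^-)$ tilted uses and $N(\delta_u+\delta_u^-)$ untilted uses. Hence
$$\frac{\bar Z_N}N=\sum_u\alpha_{s,u}d_u^s+\sum_u\delta_ud_u+\sum_u\delta_u^-(d_u-d_u^s)+O(1/N).$$
The vector $\delta$ has zero sum and is nonnegative outside $\mathcal S$. By Lemma IV.2(b), the second sum is at most $-c\|\delta\|_1$ in some coordinate $j\in\mathcal T$. In that coordinate, the first sum equals $\mu_s$ by (9), and the third is at most $c\|\delta\|_1$ by (14). So on every path,
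$$\min_j\bar Z_{N,j}\le N\mu_s+O(1).$$

Take $\zeta=N^{2/3}$ in (13). Since $\mathcal I(s)<E$, Lemma V.1(b) applies for large $N$ with $\ell=NE$ and $\gamma=N\mu_s+o(N)$. The upper limit is therefore at most $\mu_s+E$. As $s\uparrow\sigma$, this tends to
$$\mu_\sigma+E=R_\sigma-\frac{1-\sigma}\sigma E.$$
Thus the limit exists, and $\sigma$ attains the maximum. ∎

We turn to the symmetric problem of [2]. The agent now names a hypothesis or declares the experiments inconclusive. Under each hypothesis, it must name the true one with probability at least $1-\epsilon$. Let $\psi_N(\epsilon)$ be the infimum of the probability of naming a false hypothesis.

**Corollary V.1.** *Suppose that for every $h$ the model is regular with $V(h)>0$. Let $\Lambda_h$ be the function of Theorem V.2 for hypothesis $h$. For all sufficiently small $E>0$,*
$$\lim_{N\to\infty}-\frac1N\log\psi_N(e^{-NE})=\min_h\Lambda_h(E).$$

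*Proof.* The probability of naming a false hypothesis is $\sum_h(1-\rho_h(1))\,\mathbb Q_h^g[\text{name }h]$. Theorem V.2 applied to each term gives the converse.

For achievability, note first that $R^*(h)>0$. Otherwise the critical alternatives would agree with $h$ under every experiment, forcing $V(h)=0$. The maximizers $\sigma_h$ in the preceding proof tend to zero with $E$. So for small $E$, Theorems IV.3 and IV.4 give one strategy with
$$\mathrm{CE}_{\sigma_h}[G_N^h]\ge a_h:=NR_{\sigma_h}(h)-C\sqrt N$$
for all $h$ and some constant $C$.

Name $h$ when $G_N^h\ge a_h-NE/\sigma_h$. This threshold equals $N\mu_{\sigma_h}(h)-C\sqrt N$, which tends to infinity when $E$ is small. For large $N$, crossing it forces $\rho_h(N+1)>1/2$, so at most one hypothesis is named. Lemma V.1(a) now gives both the constraints and the exponent. ∎

## VI. Numerical Results

We compare strategy (8) with two strategies from [1]. Open-loop verification (OPE) draws experiments independently from $\alpha^*$. The zero-sum game heuristic (KLZ) selects an experiment maximizing $\tilde\rho(n)\cdot d_u$. Thus KLZ is (8) with $s=0$ and with $\eta_n$ replaced by $1$. All numbers below come from closed forms.

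### A. Loss of Open-Loop Strategies

The first setup of [1] has, after relabeling, three hypotheses and experiments $u\in\{2,3\}$. The law $p_h^u$ is $(0.2,0.8)$ if $h=u$, and $(0.8,0.2)$ otherwise. The model is regular, with $V=0.16(\log4)^2$.

Let $k(t)=-\log(0.8\cdot4^{-t}+0.2\cdot4^t)$, which is concave and symmetric about $1/2$. Then $r_s(\beta,u)=k(s\beta_u)/s$. For $0<s\le2/3$, the larger of $s\beta_2$ and $s\beta_3$ lies in $[s/2,1-s/2]$. So the uniform $\beta$ is a minimizer, and
$$R_s=\frac{k(s/2)}s,\qquad R_s^{\rm ol}=\frac{k(s)}{2s}.$$

| $s$ | 0 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| Optimal rate $R_s$ | 0.416 | 0.400 | 0.375 | 0.329 |
| Open-loop bound $R_s^{\rm ol}$ | 0.416 | 0.383 | 0.329 | 0.223 |

The simulations in [1] show that OPE approaches the optimal mean rate slowly. At the positive orders in the table, it does not approach the optimal rate at all.

### B. A Counterexample for KLZ

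Consider three experiments with binary outcomes. The table gives the probability of outcome $0$.

| | $u^1$ | $u^2$ | $u^3$ |
|---|---|---|---|
| $h=1$ | 1/2 | 1/2 | 1/2 |
| $h=2$ | 4/5 | 5/6 | 1/2 |
| $h=3$ | 1/5 | 1/2 | 5/6 |

The vectors $d_u$ are $(x,x)$, $(z,0)$ and $(0,z)$, where $x=\log\frac54$ and $z=\frac12\log\frac95$. These satisfy $z/2<x<4z/5$. Hence $R^*=x$, and KLZ does not select $u^1$ when $\max_j\tilde\rho_j\ge4/5$.

Under hypothesis 1, each use of $u^1$ multiplies $\tilde\rho_2/\tilde\rho_3$ by $4$ or by $1/4$, with equal probability. From any belief, at least one of these outcomes gives $\max_j\tilde\rho_j\ge4/5$. So the probabilities $a_n=\mathbb P[U_n\ne u^1]$ satisfy $a_{n+1}\ge(1-a_n)/2$. Summing gives $\sum_{n\le N}a_n\ge N/3-O(1)$. By (2),
$$\mathbb EG_N\le\kappa+\tfrac12\mathbb E[Z_{N,2}+Z_{N,3}]=\kappa+Nx-(x-z/2)\sum_{n\le N}a_n.$$
Therefore, for every prior and every tie-breaking rule,
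$$J_0(\mathrm{KLZ})\le\frac{2x}3+\frac z6<0.198<0.223<R^*.$$
This disproves the conjecture of [1]. It is in the spirit of Chernoff's counterexample to his own deterministic rule [4, Sec. 7]. Theorem IV.2 shows that tempering the posterior removes the defect.

## VII. Conclusion

We determined the optimal verification rate at every Rényi order, with the theorem of [1] as the case $s=0$. A best response to a tempered posterior attains it, and the same method gives the rate region for testing. These rates yield the dispersion of every model in the moderate deviations regime. For regular models with positive dispersion, they yield the exact trade-off of error exponents near the Chernoff–Stein point. For larger $E$, and for the remaining models, (12) still gives an achievable exponent, but we do not claim that it is optimal.
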